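# Aligned Allocation: The Exact Capacity of Layer Allocation for Federated Tuning with Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients cannot hold a foundation model, the server must decide which layers each of them receives. FedRA draws the layers uniformly, which makes the allocation *balanced*: each client trains every layer equally often. We determine exactly how much the clients' submodels can fit under a balanced allocation. Let client $n$ hold a fraction $p_n$ of the layers, and let its task have size $R_n$ relative to the server's trainable parameters. The best balanced strategies attain precisely the region $R_n/p_n+\sum_{i\ne n}R_i\le1$ for all $n$, whereas uniform allocation attains only $\sum_nR_n/p_n\le1$. The upper bounds hold for every architecture. For $N$ clients that each hold $1/N$ of the model, the two differ by a factor greater than $N/2$. We also give an explicit strategy under which FedRA's own aggregation rule converges linearly, with no error floor. Finally, we show that quasi-polynomial depth suffices to approach capacity and that polynomial depth does not, however large the adapters are.

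## 1. Introduction

Federated learning [2] trains one model on data that stays with its owners. With adapters such as LoRA [3], it can also tune a pre-trained model. Many devices can run only part of such a model, so each client is sent a submodel.

Three ways of choosing submodels are common. Prefix allocation [4, 5] always sends the first units, so the last ones never see the data of weak clients. Rolling allocation [6] sends a moving window. Uniform allocation [1, 7] sends a random subset. Su, Li and Xue [1] proposed uniform allocation of layers, FedRA, to remove the imbalance of prefixes. They emphasize that it applies even when the server model is larger than every client.

Balance, however, fixes only the marginals of the allocation matrix. This leaves two questions. Which balanced matrix should the server draw? And can clients use a larger server model without giving up balance?

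We answer both in terms of capacity, the amount of client-specific data that all allocated submodels can fit at once. Under each of the three common strategies, the clients together fit no more than the largest client could alone. This limit disappears when each client's layers are correlated in a pattern of its own, chosen so that the other clients' contributions cancel. We call this *aligned allocation*. The contributions are:

- We find the exact capacity region of balanced allocation for all client budgets (Theorem 2). Balance costs at most a factor of two, while uniform sampling can cost a factor of order $N$.
- We give an explicit strategy in which every client uses at least half of its parameters for its own task, and layerwise averaging converges linearly (Theorem 1).
- We bound the depth needed to come within a fraction $\varepsilon$ of capacity (Theorem 3). For partition strategies, the exponents in the two bounds match up to a logarithm.

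## 2. Related Work

**FL for Heterogeneous Clients.** Submodels have been chosen by width [4, 6, 7], by depth [1, 5], and by resource profiling [10]. Our results apply to any of these units, although we call them layers. The convergence bounds in [1, 8] describe the allocation through its coverage and masking error, and they contain a term that does not vanish. For quadratic models, Shulgin and Richtárik [9] show that submodel training can converge exactly in an interpolation regime and is biased in general. We determine when interpolation is possible.

**Coding for Unequal Receivers.** The uniform region below is the classical region of priority encoding [11], and the entropy inequality for rolling windows appears in [12]. We include both as baselines. A balanced strategy is a smooth decoder in the sense of Katz and Trevisan [13]. High-rate codes of this kind [14] read many symbols per recovered symbol, while the download-optimal codes of Sun and Jafar [15] have exponential storage overhead. We need both costs to be small together.

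**Interference Alignment.** Our exact construction adapts the blind interference alignment pattern of Gou, Wang and Jafar [16] to arbitrary rates and budgets. Zigzag codes [17] use a related tensor structure. Exponential lower bounds for such storage codes [18] concern the symbol size of linear codes. Ours concerns the number of symbols, allows any symbol size, and does not assume linearity. Our shorter construction uses a set system in the spirit of Talagrand's random DNF [19], made explicit with polynomial weak designs [20].

## 3. The Proposed Aligned Allocation

### 3.1 Problem Setting

There are $N$ clients and $L$ layers. Layer $l$ has a trainable adapter $\theta_l\in\mathbb R^P$, and everything else is frozen. Client $n$ can hold $L_n=p_nL$ layers.

A *strategy* gives each client a distribution $\mu_n$ on the $L_n$-subsets of layers. This is the law of row $n$ of the allocation matrix. The strategy is *balanced* if $\Pr_{S\sim\mu_n}(l\in S)=p_n$ for all $n$ and $l$. A special case is a *partition strategy*, where each $\mu_n$ is uniform on the blocks of a partition.

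Let $f_{n,S}(\theta_S)\in\mathbb R^{d_n}$ list the outputs of submodel $S$ on the inputs of client $n$. Our only assumption on the architecture is that these maps are locally Lipschitz. The model *attains the rates* $R_n=d_n/(LP)$ if, for all labels $(w_1,\dots,w_N)$ in some nonempty open set, there is a $\theta$ with

$$f_{n,S}(\theta_S)=w_n\qquad\text{for all }n\text{ and all }S\in\operatorname{supp}\mu_n.\tag{1}$$

Equation (1) says that the clients' expected squared training loss is zero.

### 3.2 The Overall Framework

In this section, $p_n=2^{-r_n}$ and $\sigma=\sum_np_n\le1/4$. Index the layers by $u\in\{\pm1\}^m$. Give client $n$ a set $T_n\subseteq[m]$ of size $r_n$, so that

$$\sum_{i\ne n}2^{-|T_i\setminus T_n|}\le2\sigma\qquad\text{for all }n.\tag{2}$$

Section A constructs such sets with $m\le6\sum r^2$, where the sum is over the distinct values of $r_n$. Write $u^\xi=\prod_{j\in\xi}u_j$, and define

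$$\mathcal F_n=\{\xi\subseteq[m]:\ \xi\cap T_n=\emptyset,\ \ \xi\cap T_i\ne\emptyset\text{ for all }i\ne n\}.\tag{3}$$

Each layer is a LoRA adapter with one frozen factor. The trainable factor is $\theta_u\in\mathbb R^{\rho\times d}$, so $P=\rho d$. The frozen factor $B_{n,u}$ stacks the blocks $L_n^{-1}u^\xi I_\rho$ for $\xi\in\mathcal F_n$. The residual stream starts at $(x,0)$, and layer $u$ adds $B_{n,u}\theta_ux$ to its second part.

Client $n$ has examples $(x,W_nx)$ whose inputs span $\mathbb R^d$. The matrix $W_n$ is arbitrary, so its labels on a basis have size $d_n=|\mathcal F_n|P$. A round has four steps.

① The server draws uniform signs $a_n\in\{\pm1\}^{T_n}$, independently across clients, and sets $S_n=\{u:u|_{T_n}=a_n\}$.

② It sends the layers in $S_n$ to client $n$.

③ The client runs gradient descent on its squared loss until convergence.

④ The server averages each adapter over the clients that received it. Unallocated adapters keep their values.

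Step ④ is FedRA's rule for equally weighted clients.

### 3.3 Convergence

**Theorem 1.** *Let $\Theta^*$ be the solution set of (1) in this model.*

1. *Every client has $d_n\ge(1-2\sigma)L_nP$.*
2. *For all $W_1,\dots,W_N$, the set $\Theta^*$ is nonempty. At each of its points, the full model maps an input $x$ of client $n$ to $W_nx/p_n$.*
3. *From any initial point, the adapters after $t$ rounds satisfy*

$$\mathbb E\operatorname{dist}^2(\theta^t,\Theta^*)\le\Big(1-\tfrac45\min_np_n\Big)^t\operatorname{dist}^2(\theta^0,\Theta^*).$$

All proofs are in the supplementary material. Two consequences follow. 1) Every client trains every layer, yet each keeps at least half of its parameters for its own task. 2) The full model, which no client runs, produces each client's target logits up to a positive factor.

## 4. Capacity

### 4.1 Setup

**Baselines.** Prefix allocation uses $S=\{1,\dots,L_n\}$. Rolling allocation uses a cyclic interval with a uniform starting point. Uniform allocation uses a uniform $L_n$-subset.

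**Regions.** For fixed budgets $p_n$, the *capacity region* of a class of strategies is the closure of its attainable rate vectors, over all $L$, $P$ and architectures.

**Inexact fitting.** The upper bounds have a version that does not require zero loss. Let the client datasets $\mathcal D_n$ be independent, and let any training procedure produce adapters of $b$ bits each. The *information rate* of client $n$ is

$$R_n=\frac{\mathbb E_{S\sim\mu_n}I(\mathcal D_n;\theta_S)}{Lb}.$$

If the datasets are independent only given some shared knowledge, condition on that knowledge throughout.

### 4.2 The Main Results

**Theorem 2.** *Fix rational budgets $0<p_1\le\dots\le p_N\le1$. The capacity regions consist of the vectors $R\ge0$ satisfying*

$$\begin{aligned}
\text{prefix:}&\qquad R_1+\dots+R_n\le p_n\quad\text{for all }n,\\
\text{uniform or rolling:}&\qquad \sum_nR_n/p_n\le1,\\
\text{balanced:}&\qquad R_n/p_n+\sum_{i\ne n}R_i\le1\quad\text{for all }n.
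\end{aligned}$$

*Information rates obey the same inequalities. Each region is achieved by models that are linear in the adapters.*

These linear models have the LoRA form of Section 3.2. Unless the strategy is a partition strategy, their frozen factors also depend on the allocated set.

| Budgets $p_n$ | Prefix | Uniform | Best balanced |
|---|---|---|---|
| $[12,10,8,6,4,3]/12$ | 1 | 0.47 | 0.67 |
| $[10,10,6,6,4,4]/12$ | 0.75 | 0.48 | 0.75 |
| $[6,6,6,6,6,6]/12$ | 0.50 | 0.50 | 0.86 |
| $[4,4,4,4,4,4]/12$ | 0.33 | 0.33 | 0.75 |
| $N$ clients with $1/N$ each | $1/N$ | $1/N$ | $N/(2N-1)$ |

*Table 1. Largest total rate for tasks of equal size, computed from Theorem 2 with no restriction on depth. The first four budget profiles are those of [1].*

The theorem has three consequences.

1. Under the three baselines, $\sum_nR_n\le\max_np_n$. Enlarging the server model beyond the largest client cannot raise this limit.
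2. Under uniform allocation, every client pays for its own redundancy $R_n(1/p_n-1)$. Under the best balanced allocation, the clients share one pool of redundancy, and only the largest of these amounts is paid.
3. Every strategy satisfies $R_n\le p_n$ and $\sum_nR_n\le1$. Half of any such vector lies in the balanced region, so balance costs at most a factor of two.

### 4.3 Extreme Scenarios

The last row of Table 1 has $N$ small clients that together hold just one model's worth of layers. We now ask how deep the model must be to deliver the gain in that row.

**Theorem 3.** *Let $N\ge2$ be a power of two, let $p_n=1/N$, and let $0\le\varepsilon\le1/2$. Consider the goal*

$$R_n\ge\frac{1-\varepsilon}{2N-1}\qquad\text{for all }n.$$

*There are absolute constants $c,C>0$ such that:*

1. *A partition strategy meets the goal with $L\le N^{C\min\{N,\,(\log N)/\varepsilon\}}$.*
2. *Every balanced strategy that meets it has $L\ge N^{c/\sqrt{\varepsilon+1/N}}$. Every partition strategy that meets it has $L\ge N^{c/(\varepsilon+1/N)}$.*

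*Part 2 holds for every architecture and adapter size, and also for information rates.*

Thus, as $N$ grows, no polynomial depth makes the gap to capacity tend to zero, while quasi-polynomial depth does. Among partition strategies, the least depth that reaches capacity exactly is $N^{\Theta(N)}$.

### 4.4 More Results

**1) Twelve layers.** A gain is already visible at the depth used in [1]. Let $\mathbf 1,h_1,\dots,h_{11}$ be the columns of a Hadamard matrix of order 12, and put $\theta_l=\sum_nh_n(l)w_n$. Send client $n$ either $\{l:h_n(l)=1\}$ or its complement. In both cases, orthogonality gives $\frac16\sum_{l\in S}h_n(l)\theta_l=w_n$. These six-layer clients fit $11P$ labels in total, which is optimal for balanced allocation. Uniform allocation permits at most $6P$.

**2) Deep tasks.** Repeat the model of Section 3.2 in consecutive segments. Let segment $i$ read $\operatorname{ReLU}(y_{i-1})$ and write to a new slot $y_i$, padding with zeros where dimensions differ. By Theorem 1(2), every allocated submodel can then equal an arbitrary bias-free ReLU network of width $\rho|\mathcal F_n|$, chosen separately for each client. The convergence guarantee covers only the linear case.

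## 5. Conclusions

Feature balance costs at most half of the available capacity, but obtaining it by uniform sampling can cost almost all of it. Aligned allocation recovers this loss, and Theorem 2 gives the exact limit.

The results concern what client submodels can fit. They do not bound the accuracy of an assembled model whose submodels fit poorly, which is the kind of accuracy that [1] also measures. The constructions require designed frozen factors, and they need depths far beyond current models to give large gains. Closing the gap between the exponents in Theorem 3 remains open.

# Supplementary Material

## A. Proof of Theorem 1

The first lemma is a weak design as in [20].

**Lemma 1.** *Let $1\le K\le2^r$, and let $s\ge2r$ be a power of two. There are $r$-subsets $T_1,\dots,T_K$ of an $rs$-element set such that $\sum_{i\ne n}(2^{|T_i\cap T_n|}-1)\le3Kr/s$ for every $n$.*

*Proof.* Choose $t$ with $s^t\le K<s^{t+1}$. Consider the polynomials over $\mathbb F_s$ of degree at most $t$ whose degree-$t$ coefficient lies in a fixed set of size $\lceil K/s^t\rceil$. There are between $K$ and $2K$ of them. Take $K$ of them, and let the $T_n$ be their graphs over $r$ fixed points.

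The number $2^{|T_i\cap T_n|}-1$ counts the nonempty sets $J$ of points on which polynomials $i$ and $n$ agree. If $|J|\le t$, at most $2Ks^{-|J|}$ polynomials agree with polynomial $n$ on $J$. If $|J|>t$, no other polynomial does. The sum is therefore at most $2K((1+1/s)^r-1)\le3Kr/s$. ∎

Apply the lemma to each distinct value $r$ of $r_n$, with $3r\le s<6r$ and disjoint ground sets. This gives (2) and the stated bound on $m$.

**Lemma 2.** *For any sets $T_n$, define $\mathcal F_n$ by (3), and let*

$$X(z)=\sum_n\sum_{\xi\in\mathcal F_n}w_\xi z^\xi.$$

*After any values are substituted for the variables in $T_n$, the coefficient of $z^\xi$ is still $w_\xi$ for each $\xi\in\mathcal F_n$.*

*Proof.* Only monomials $z^\zeta$ with $\xi\subseteq\zeta\subseteq\xi\cup T_n$ can contribute. If $\zeta\ne\xi$, then $\zeta$ meets every $T_i$, so it does not occur in $X$. ∎

**Part 1.** A uniform subset of $[m]\setminus T_n$ misses $T_i$ with probability $2^{-|T_i\setminus T_n|}$. A union bound and (2) give $|\mathcal F_n|\ge(1-2\sigma)L_n$.

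**Part 2.** Split $W_n$ into $\rho\times d$ blocks $w_\xi$, $\xi\in\mathcal F_n$, and set $\theta_u=X(u)$. On an allocated subcube $S$, the average $L_n^{-1}\sum_{u\in S}u^\xi X(u)$ is the coefficient of $z^\xi$ in the restricted polynomial. Lemma 2 gives $\sum_{u\in S}B_{n,u}\theta_u=W_n$, so $\Theta^*\ne\emptyset$. At any point of $\Theta^*$, summing this identity over the $1/p_n$ subcubes gives the full model.

**Part 3.** We use a randomized projection argument in the style of [21]. Let $\theta^*$ be the point of $\Theta^*$ nearest to the current adapters, and put $e=\theta-\theta^*$.

Gradient descent on a consistent least-squares problem converges to the nearest solution. Client $n$ therefore subtracts $\Delta_n=\Pi_{n,S_n}e$. Here $\Pi_{n,S}$ is the orthogonal projection onto the span of the functions $u\mapsto1_S(u)u^\xi$, $\xi\in\mathcal F_n$, applied to each matrix entry.

Let $\Gamma_u$ count the clients holding layer $u$, and let $e^+$ be the error after averaging. Convexity gives

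$$\|e^+\|^2-\|e\|^2\le\sum_n\sum_{u\in S_n}\frac{\|\Delta_{n,u}\|^2-2\langle e_u,\Delta_{n,u}\rangle}{\Gamma_u}.$$

Given $S_n$ and $u\in S_n$, the variable $\Gamma_u-1$ is a sum of independent Bernoulli variables with means $p_i$, $i\ne n$. So $g_n=\mathbb E[\Gamma_u^{-1}\mid S_n]$ depends on neither $u$ nor $S_n$. Jensen's inequality gives $g_n\ge1/(1+\sigma)\ge4/5$. With $\Pi_n=\sum_S\Pi_{n,S}$, summed over the subcubes of client $n$, we obtain

$$\mathbb E\|e^+\|^2\le\|e\|^2-\sum_ng_np_n\|\Pi_ne\|^2.$$

The operator $\Pi_n$ projects onto the characters $u^\zeta$ with $\zeta\setminus T_n\in\mathcal F_n$. All the $\Pi_n$ are thus diagonal in one orthogonal basis. Since $e$ is orthogonal to $\Theta^*-\theta^*=\bigcap_n\ker\Pi_n$, we have $\sum_n\|\Pi_ne\|^2\ge\|e\|^2$. The new distance to $\Theta^*$ is at most $\|e^+\|$, and iteration completes the proof. ∎

## B. The Upper Bounds in Theorem 2

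**Reduction to information rates.** Suppose (1) is solvable on an open set. For each integer $B$, the labels attained with $\|\theta\|\le B$ form a compact set. By Baire's theorem, one of these sets contains a cube.

Let the $\mathcal D_n$ be independent and uniform on grids of $t^{d_n}$ points in the factors of this cube. Choose a solution with $\|\theta\|\le B$ for each joint grid point. Round it to a mesh that is a small constant times $1/t$. By the Lipschitz assumption, the rounded $\theta_S$ still determines $\mathcal D_n$ for every $S\in\operatorname{supp}\mu_n$.

Each rounded adapter needs $b=P\log_2t+O(1)$ bits. The information rates therefore tend to $d_n/(LP)$ as $t\to\infty$. It suffices to treat information rates, both here and in Theorem 3(2).

**Notation.** Measure entropy in units of $b$ bits, so that each adapter has entropy at most 1. Write $H(A)=H(\theta_A)$ for a set $A$ of layers. If $A$ is random, $H(A)$ is the value of this set function at $A$. Put $I_n=R_nL$. We use two standard facts, together with their conditional versions:

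$$\mathbb EH(S)\ge pH(\theta)\ \text{ if }\Pr(l\in S)=p\text{ for all }l,\qquad \sum_nI(\mathcal D_n;\theta_A)\le H(A).\tag{4}$$

The first is Shearer's inequality. It follows from $H(S)\ge\sum_{l\in S}H(\theta_l\mid\theta_1,\dots,\theta_{l-1})$. The second follows from the independence of the datasets.

**Balanced allocation.** Independence gives

$$H(\theta\mid\mathcal D_n)\ge\sum_{i\ne n}I(\mathcal D_i;\theta)\ge\sum_{i\ne n}I_i.$$

For $S\sim\mu_n$, it follows that

$$p_nL\ge\mathbb EH(S)=I_n+\mathbb EH(S\mid\mathcal D_n)\ge I_n+p_nH(\theta\mid\mathcal D_n)\ge I_n+p_n\sum_{i\ne n}I_i.\tag{5}$$

Divide by $p_nL$.

**Prefix allocation.** Apply the second inequality of (4) to $A=\{1,\dots,L_n\}$.

**Uniform and rolling allocation.** In both cases $S$ has the law of $\{\pi_1,\dots,\pi_{L_n}\}$ for a stationary random ordering $\pi$ of the layers. Let

$$G_n(k)=\mathbb EH(\{\pi_1,\dots,\pi_k\}\mid\mathcal D_1,\dots,\mathcal D_n).$$

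Stationarity and the fact that conditioning reduces entropy make $G_n$ concave. Hence $G_n(k)/k$ is nonincreasing. Independence gives $I_n\le G_{n-1}(L_n)-G_n(L_n)$. Divide by $L_n$ and sum, using $G_n(L_{n+1})/L_{n+1}\le G_n(L_n)/L_n$. The result is $\sum_nI_n/L_n\le G_0(L_1)/L_1\le1$. ∎

## C. The Constructions

It suffices to attain the rational points in the interior of each region.

**Baselines.** For prefix allocation, store $w_1,\dots,w_N$ consecutively. For uniform or rolling allocation, reserve a fraction $R_n/p_n$ of every adapter for client $n$. Store there the value at $l$ of a vector polynomial of degree less than $L_n$ whose coefficients are $w_n$. Any $L_n$ layers determine it.

For balanced allocation, we first show that the subsets may have unequal sizes.

**Lemma 3.** *Suppose the labels are linearly encoded in a set $\Omega$ of layers. Suppose client $n$ has a list of $q_n$ subsets, each determining $w_n$, and every layer lies in the same fraction $p_n'\le p_n$ of them.*

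*Then a balanced strategy with budgets $p_n$ attains the same rates on $K|\Omega|$ layers, where $K$ is any common multiple of the $q_n$ and the denominators of the $p_n$. If each list partitions $\Omega$ and $p_n'=p_n$, this is a partition strategy.*

*Proof.* Take $K$ copies with separate labels. Client $n$ draws a uniform shift $s$ and takes subset number $s+i\pmod{q_n}$ in copy $i$. Every subset is used equally often, so the total size is constant, and each layer has probability $p_n'$. Add uniformly chosen unused layers until the budget is reached. All marginals then equal $p_n$. A linear encoding that determines $w_n$ admits a linear decoder. ∎

**The balanced region.** Write $R_n=a_n/Q$ with positive integers $a_n$, and put $v=Q-\sum_na_n\ge1$. The inequality for client $n$ is equivalent to

$$a_n/(a_n+v)\le p_n.$$

Take $v$ *shared* symbols $[v]$ and, for each $n$, a set $A_n$ of $a_n$ *private* symbols. The layers are the words $u\in\prod_n(A_n\cup[v])$ with at most one private symbol. There are $Qv^{N-1}$ of them. Store $w_n$ directly in the $a_nv^{N-1}$ layers whose $n$th symbol is private. This gives rate $R_n$.

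Let $C_n$ be a $v\times a_n$ Cauchy matrix. All its square submatrices are invertible, so any $a_n$ rows of $\binom{I}{C_n}$ are independent. For $u\in[v]^N$, set

$$\theta_u=\sum_i\sum_{\alpha\in A_i}C_i(u_i,\alpha)\,\theta_{u[i\to\alpha]},\tag{6}$$

where $u[i\to\alpha]$ replaces the $i$th symbol by $\alpha$.

Let $E\subseteq A_n\cup[v]$ have size $a_n$, and put $S=\{u:u_n\in E\}$. For $u\in S\cap[v]^N$, all terms of (6) with $i\ne n$ come from layers in $S$, so they can be subtracted. For each choice of shared symbols in the other positions, this yields the $E$-coordinates of

$$\binom{I}{C_n}\,(\theta_{u[n\to\alpha]})_{\alpha\in A_n}.$$

Thus $S$ determines $w_n$.

Arrange $A_n\cup[v]$ in a cycle, and let $E$ range over its arcs of length $a_n$. Every layer lies in a fraction $a_n/(a_n+v)$ of the resulting sets. Lemma 3 completes the proof of Theorem 2. ∎

**Proof of Theorem 3(1).** Taking $a_n=1$, $v=N-1$ and $K=N$ above gives a partition strategy at capacity with $L\le2N^{N+1}$. It remains to prove the bound $N^{O((\log N)/\varepsilon)}$ when $\varepsilon\ge2/N$.

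Write $N=2^r$. Take $N$ sets from Lemma 1 with $24r/\varepsilon\le s<48r/\varepsilon$, and put $m=rs$. For each $n$,

$$\sum_{i\ne n}\big(2^{-|T_i\setminus T_n|}-2^{-r}\big)\le\varepsilon/8.\tag{7}$$

Now evaluate the polynomial $X$ of Lemma 2 on $\{0,1\}^m$, identifying points with subsets $u\subseteq[m]$. If $u$ misses two of the $T_i$, then so do all its subsets, and $X(u)=0$. We therefore store $X(u)$ only on the family $\Omega$ of sets that miss at most one $T_i$.

The $N$ possible values of $u\cap T_n$ partition $\Omega$. Each block determines $X$ on an entire subcube. By Lemma 2, it determines all $w_\xi$ with $\xi\in\mathcal F_n$.

To estimate the rate, let $\alpha$ be the probability that a uniform $u$ meets every $T_i$. Harris's inequality, which says that increasing events are positively correlated under a product measure, gives $\alpha\ge(1-1/N)^N\ge1/4$. Let

$$\alpha_n=N2^{-m}|\mathcal F_n|=\Pr(u\setminus T_n\text{ meets every }T_i,\ i\ne n).$$

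The $i$th summand in (7) is the probability that $u$ meets $T_i$ but $u\setminus T_n$ does not. Hence

$$\alpha_n\ge\alpha-\varepsilon/8\ge(1-\varepsilon/2)\alpha.$$

Independence of $u\cap T_n$ and $u\setminus T_n$ gives $(1-1/N)\alpha_n\le\alpha$. Therefore

$$2^{-m}|\Omega|=\alpha+\frac1N\sum_n\alpha_n\le\alpha\,\frac{2N-1}{N-1},$$

and

$$\frac{|\mathcal F_n|}{|\Omega|}\ge\frac{(1-\varepsilon/2)(1-1/N)}{2N-1}\ge\frac{1-\varepsilon}{2N-1}.$$

Lemma 3 gives a partition strategy with $L\le N2^m=N^{s+1}$. ∎

## D. Proof of Theorem 3(2)

We build a random set $Y$ of layers whose entropy is about half its size. We then show that, if $L$ is too small, two submodels of the same client find more information in $Y$ than this entropy allows.

Keep the notation of Section B. Put $p=1/N$, $k=pL$ and $\gamma=\varepsilon+1/N$. Since $L\ge N$, taking $c\le1/100$ lets us assume $\gamma\le1/100$.

**Step 1: consequences of being near capacity.** We have $NI_n+\sum_{i\ne n}I_i\ge(1-\varepsilon)L$. So the two ends of (5) differ by at most $\varepsilon k$. For $S\sim\mu_n$, this gives

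$$\mathbb EH(S)\ge(1-\varepsilon)k,\qquad \mathbb EH(S\mid\mathcal D_n)\le pH(\theta\mid\mathcal D_n)+\varepsilon k.\tag{8}$$

For any fixed set $A$, the chain rule and (4) give

$$\mathbb EH(S\mid\mathcal D_n)\ge\mathbb EH(S\cap A\mid\mathcal D_n)+pH(\theta\mid\theta_A,\mathcal D_n).$$

Together with (8), this yields

$$\mathbb EH(S\cap A\mid\mathcal D_n)\le pH(A)+\varepsilon k.\tag{9}$$

By (4), the average of $I(\mathcal D_n;\theta)$ over $n$ is at most $L/N$. By (5), $H(\theta\mid\mathcal D_n)\le L-NI_n\le(1+\varepsilon)L/2$. Hence

$$H(\theta)\le(1/2+\gamma)L.\tag{10}$$

**Step 2: a set of low entropy.** Let $J=\lceil10\ln L/\ln N\rceil$. Put $\delta=1/100$ for a partition strategy, and $\delta=1/(100J)$ otherwise.

Take a complete $N$-ary tree of depth $j$, where $0\le j<J$ will be chosen in Step 3. At each internal node, independently choose a uniform client $n$ and label the outgoing edges by $N$ independent draws from $\mu_n$. For a partition strategy, use the $N$ blocks in random order instead.

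The *cell* $V$ of a leaf is the intersection of the labels on its path. It is the set of all layers if $j=0$. Keep each leaf independently with probability $\delta$, and let $Y$ be the union of the kept cells.

Let $\nu(l)$ count the cells containing $l$, so that $\mathbb E\nu(l)=1$. For partitions, $\nu\equiv1$. Otherwise, each level of the tree increases $\mathbb E\nu(l)^2$ by $N(N-1)p^2\le1$. In both cases,

$$\delta\,\mathbb E\nu(l)^2\le\tfrac1{100},\qquad 0.995\,\delta\le\Pr(l\in Y)\le\delta.\tag{11}$$

The second statement uses $\delta\nu-\delta^2\nu^2/2\le1-(1-\delta)^\nu\le\delta\nu$.

At the root, $Y=\bigcup_{i=1}^N(S_i\cap Y_i)$. Each $Y_i$ comes from a tree of depth $j-1$ and is independent of the root's choices. If the root chose client $n$, then

$$H(Y)\le I(\mathcal D_n;\theta)+\sum_iH(S_i\cap Y_i\mid\mathcal D_n).$$

By (9), each level adds at most $\gamma L$ to the expected entropy. Starting from (10), we obtain

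$$\mathbb EH(Y)\le(\delta/2+J\gamma)L.\tag{12}$$

**Step 3: two submodels mostly meet different cells.** Independently of the tree, choose a uniform client $n$ and independent sets $S,S'\sim\mu_n$. We claim that some $j<J$ satisfies

$$\mathbb E\sum_V\min\{|V\cap S|,|V\cap S'|\}\le0.11\,k.\tag{13}$$

Let $V_j$ be the intersection of the first $j$ sets in an independent sequence drawn from $N^{-1}\sum_n\mu_n$. Every cell has the law of $V_j$. Jensen's inequality in $S'$ bounds the left side of (13) by

$$N^j\,\mathbb E\min\{|V_{j+1}|,p|V_j|\}=k\,\mathbb E^*\min\{1,pe^{X_j}\},\qquad X_j=\ln\frac{|V_j|}{|V_{j+1}|}.$$

Under $\mathbb E^*$, we first choose a uniform layer and then condition every set in the sequence to contain it. The equality uses balance.

By convexity, $\min\{1,pe^x\}\le p+x/\ln N$ for $x\ge0$. Also $\sum_{j<J}X_j\le\ln L$, because the intersections are nonempty under $\mathbb E^*$. Some $j$ therefore has $\mathbb E^*X_j\le(\ln N)/10$. Since $p\le0.01$, this proves (13). Fix this $j$.

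**Step 4: a lower bound on entropy.** Put a leaf in class $a$ if its cell satisfies $|V\cap S|\ge|V\cap S'|$, and in class $b$ otherwise. Let $Y_a,Y_b$ be the unions of the kept cells in the two classes. They are independent given the labeled tree, $S$ and $S'$. Set

$$U=S\cap Y_a,\qquad U'=S'\cap Y_b.$$

For $l\in S$, let $x_l=H(\theta_l\mid\theta_{S\cap[l-1]})$. Define $x_l'$ in the same way for $S'$. For $l\in S'$, let

$$y_l=I(\theta_l;\theta_U\mid\theta_{S'\cap[l-1]}).$$

All these numbers lie in $[0,1]$, and $\sum_ly_l=I(\theta_{S'};\theta_U)\le|U|$. The chain rule gives

$$\begin{aligned}
H(U\cup U')&\ge\sum_{l\in U}x_l+\sum_{l\in U'}(x_l'-y_l)\\
&\ge\sum_{l\in S\cap Y}x_l+\sum_{l\in S'\cap Y}x_l'-|S\cap Y_b|-|S'\cap Y_a|-\sum_{l\in U'}y_l.
\end{aligned}$$

The set $Y$ is independent of $(n,S,S')$. By (8) and (11), the first two sums have total expectation at least $2(0.995)(0.99)\delta k\ge1.97\,\delta k$. By (13), the next two terms have total expected size at most $0.11\,\delta k$.

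For the last sum, condition on everything except which leaves of class $b$ are kept. This fixes the $y_l$, and the probability that $l\in Y_b$ is at most

$$\delta\nu(l)\le\tfrac1{20}+5\delta^2\nu(l)^2.$$

By (11), the expected last sum is at most

$$\tfrac1{20}\mathbb E|U|+5\delta^2\,\mathbb E\sum_{l\in S'}\nu(l)^2\le0.1\,\delta k.$$

Altogether,

$$\mathbb EH(U\cup U')\ge1.76\,\delta k.\tag{14}$$

**Step 5: an upper bound on the same entropy.** Since $U\subseteq S\cap Y$ and $U'\subseteq S'\cap Y$,

$$H(U\cup U')\le I(\mathcal D_n;\theta_Y)+H(S\cap Y\mid\mathcal D_n)+H(S'\cap Y\mid\mathcal D_n).$$

Take expectations and apply (4), (9) and (12):

$$\mathbb EH(U\cup U')\le3p\,\mathbb EH(Y)+2\varepsilon k\le(1.5\,\delta+5J\gamma)k.$$

Comparison with (14) gives $J\gamma\ge\delta/20$. Hence $J\ge1/(2000\gamma)$ for partition strategies, and $J^2\ge1/(2000\gamma)$ for all balanced strategies. Since $J\le11\ln L/\ln N$, both bounds follow. ∎
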